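# Weak Quantum State Lower Bounds Imply Strong Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a hardness amplification theorem for quantum state synthesis. Suppose that some sequence of pure states in $\mathsf{stateBQE}_{\exp}$ cannot be prepared by non-uniform polynomial-size circuits to within some inverse-polynomial error. We show that the class then contains a sequence with which such circuits cannot achieve even inverse-polynomial fidelity. The same holds for $\mathsf{statePSPACE}_{\exp}$. Thus, for general circuits, the separations studied by Chia, Liang, and Song [CLS24] are equivalent for all errors from $1/\mathrm{poly}$ to $1-1/\mathrm{poly}$. They are also equivalent to the existence of explicit states that no small circuit can reliably tell apart from Haar random given one copy. Consequently, explicit states of high circuit complexity yield explicit states of high *strong* complexity in the sense of Brandão et al. [BCH+21].

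The classical route to such results, a direct product theorem, is blocked. Black-box amplification by tensor powers stops exactly at fidelity $1/2$, and no encoding into polynomially many states does better. We pass this threshold with an exponentially large family of random Clifford postselections, together with a procedure that undoes a postselection unitarily.

## 1 Introduction

In *state synthesis*, a classical input $x$ names a quantum state $\psi_x$, and the goal is to prepare it [Aar16, RY22]. Preparation is approximate, so every synthesis class carries an error $\delta$, measured in trace distance. A lower bound at small $\delta$ says that small circuits cannot prepare the target almost perfectly. A lower bound at $\delta$ near $1$ says that everything they prepare is almost orthogonal to it.

Chia, Liang, and Song [CLS24] showed that non-trivial algorithms for learning states, or for distinguishing them from Haar random, imply synthesis lower bounds against non-uniform circuits. The error in those bounds is dictated by the proof: it is $0.49$ in one branch of their argument and depends on the learner in the other. This suggests a question about the classes themselves.

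> Does the truth of $\mathsf{pureStateBQE}_{\exp}\not\subset\mathsf{stateBQP/poly}_\delta$ depend on $\delta$?

For Boolean functions, the corresponding question is answered by hardness amplification, which turns a mildly hard function into one that is almost unpredictable [Yao82, IW97, STV01]. These theorems do not transfer to states. Hard states give hard functions [Aar16, Ros24], but no converse is known. For example, the uniform superposition over the graph of the inverse of a one-way permutation is easy to prepare.

In this work, we show that the answer is no throughout the inverse-polynomial range.

**Theorem 1.1** (Informal statement of Theorem 5.6). *If $\mathsf{pureStateBQE}_{\exp}\not\subset\mathsf{stateBQP/poly}_{1/q}$ for some polynomial $q$, then a single sequence in $\mathsf{pureStateBQE}_{\exp}$ lies outside $\mathsf{stateBQP/poly}_{1-1/q}$ for every polynomial $q$. The same is true of $\mathsf{pureStatePSPACE}_{\exp}$.*

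Behind this is an encoding that applies to every pure state, at every level of hardness.

**Theorem 1.2** (Informal statement of Theorem 5.2). *There is an explicit encoding of an $n$-qubit state $\psi$ and a $\mathrm{poly}(n)$-bit seed $y$ into a state $\Phi_y$ on $\mathrm{poly}(n/\eta)$ qubits with the following property. If circuits of size $s$ achieve fidelity $\varepsilon$ with $\Phi_y$ for an $\varepsilon$ fraction of seeds, then a circuit of size $s\cdot\mathrm{poly}(n,1/\eta,1/\varepsilon)$ prepares $\psi$ to error $\eta$.*

The given circuits may be unrelated across seeds and may leave entangled garbage. They need not indicate when they have succeeded.

The same method relates preparing to distinguishing. Brandão, Chemissany, Hunter-Jones, Kueng, and Preskill [BCH+21] define the strong complexity of a state as the size needed to reliably distinguish it from the maximally mixed state, that is, from one copy of a Haar random state. They show that high strong complexity implies high preparation complexity. They also note that the converse fails: $|0\rangle\otimes\psi$ is easy to distinguish however hard $\psi$ is. We show that the converse holds after passing to a *restriction*, meaning a state obtained by a Clifford circuit and postselection.

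**Theorem 1.3** (Informal statement of Theorem 5.3 and Corollary 5.4). *If an $n$-qubit state is hard to prepare to error $\eta$, then it has a restriction $\chi$ such that every small circuit accepting $\chi$ with probability $1-\delta$ accepts a Haar random state with probability above $1/2$. Here $\delta=\Omega(\eta^2/n^2)$. If the hardness is $2^{\Omega(n)}$ and $\eta$ is constant, then $\delta$ is a constant and "small" means size $2^{\Omega(n)}$.*

Finally, we show that a long seed is unavoidable. No such phenomenon occurs for functions, where a single direct product suffices.

**Theorem 1.4** (Informal statement of Theorem A.2 and Proposition A.3). *An efficient black-box decoder can recover $\psi$ from any circuit that has fidelity $1/2+\beta$ with a large enough tensor power of $\psi$. At fidelity $1/2$, every black-box scheme with polynomially many qubits, queries, and advice bits needs $2^n/\mathrm{poly}(n)$ encoded states.*

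### 1.1 Proof Techniques

**Why Direct Products Fail.** A circuit that prepares $(\psi^{\otimes k}+\phi^{\otimes k})/\sqrt2$ has fidelity $1/2$ with $\psi^{\otimes k}$ when $\phi\perp\psi$. It gives us a list of two candidates. Classically, a short advice string selects the right one by naming an input on which they differ. But if $\psi$ and $\phi$ are generic, no measurement with a short description says which is which. Appendix A shows that every short-seed encoding suffers from this symmetry.

**Filters.** What we can extract from such a circuit is an approximate projector onto a low-dimensional space containing the target. We call this a *filter*. A filter does not identify the target, and searching for a vector that passes it can take exponential time. Section 4 constructs filters both from low-fidelity circuits and from distinguishers.

**Undoing a Random Postselection.** Postselect a state $\chi$ on the $+1$ outcome of a random Pauli operator $P$. This leaves roughly $(\chi+P\chi)/\sqrt2$, which is a state on one fewer qubit up to a Clifford circuit. On average $P\chi$ is nearly maximally mixed, so a filter chosen *before* $P$ rejects it. The filter then separates the two branches, and this lets us rotate the superposition back to $\chi$.

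The rotation is unitary and consumes one copy of the smaller state. We can therefore descend to a state small enough to hardwire and then climb back up, with sizes and errors adding along the way. The hardwired state is what breaks the symmetry between $\psi$ and $\phi$.

**The Role of Non-Uniformity.** As stressed in [CLS24, Remark 2.16], a non-uniform synthesis family has a separate circuit for each input. This is why decision lower bounds do not lift to states. For us it is a resource. A class containment supplies circuits for exponentially many chains of postselections at once, and we choose our chain only after those circuits are fixed.

### 1.2 Related Work

We know of no earlier hardness amplification theorem for state synthesis against general circuits. Amplification for Boolean functions against quantum circuits appears in [AGG+22]. Parallel repetition amplifies the hardness of quantum tasks that have an efficient verifier [BQSY24], but an arbitrary hard state comes with no such verifier. Direct product theorems are known for state generation in the query model [AMRR11, LR13], and for sampling by read-once branching programs and $\mathsf{NC}^0$ circuits [CGZ22, GKM+25].

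Delavenne and Le Gall [DL24] show that synthesis error cannot be reduced for an individual sequence. This is consistent with Theorem 1.1, which uses circuits for other sequences in the class. Li and Parham [LP26] give a natural proofs barrier for state lower bounds. Our results are reductions between such bounds.

Several ingredients are borrowed. The rotation above is a form of the duality between distinguishing and swapping of Aaronson, Atia, and Susskind [AAS20]. Preparing a state along a chain of overlapping states goes back to Aharonov and Ta-Shma [AT03], where each state is specified by a gapped Hamiltonian. Random Cliffords are used for oracle-aided synthesis in [INN+22, Ros24]. Filtering by the spectrum of a marginal is the idea of quantum principal component analysis [LMR14]. Our contribution is to show that a random chain needs only filters, which do not specify the states, and that very weak circuits already provide them.

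### 1.3 Discussion and Open Questions

**Inverse-Exponential Error.** The length of our encoding is polynomial in $1/\eta$. It therefore does not amplify hardness at inverse-exponential error, which is the regime of the second conclusion of [CLS24, Corollary 6.4]. Whether that regime is equivalent to the others remains open.

**Full Pseudorandomness.** Theorem 1.3 excludes single-copy tests with nearly perfect completeness. We do not exclude tests with small advantage or many copies.

**Restricted Circuits.** Our reconstruction is sequential, so it does not preserve constant or polylogarithmic depth.

## 2 Preliminaries

We write pure states as unit vectors and use $|0\rangle$ for the all-zeros state of any length. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The fidelity of a mixed state $\sigma$ with $\psi$ is $F=\langle\psi|\sigma|\psi\rangle$. Their trace distance lies between $1-F$ and $\sqrt{1-F}$. The trace distance between pure states $\psi$ and $\phi$ is at most $\|\psi-\phi\|$.

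### 2.1 Quantum Circuits

Circuits consist of arbitrary one- and two-qubit gates. They may use ancillas initialized to $|0\rangle$ and may discard qubits at the end. The *size* of a circuit is its number of gates plus its number of qubits. Every $j$-qubit state has an exact circuit of size $O(2^j)$ [SBM06].

**Definition 2.1.** We let $\mathrm{size}_\eta(\psi)$ be the least size of a circuit whose output is within trace distance $\eta$ of $\psi$. We let $\mathrm{fid}_s(\psi)$ be the largest fidelity with $\psi$ achieved by a circuit of size at most $s$, or $0$ if there is no such circuit.

A circuit $U$ *block-encodes* a possibly rectangular matrix $A$ if $(I\otimes\langle0|)U(I\otimes|0\rangle)=A$.

**Fact 2.2** ([GSLW19]).

1. Products, convex combinations, and direct sums of $N$ block-encoded matrices can be block-encoded in size linear in their total size, plus $O(N\log N)$. So can multiples by scalars of modulus at most $1$.
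2. If a circuit of size $s$ outputs $\sigma$, then $\sigma$ has a block-encoding of size $O(s)$.
3. Let $A=\sum_i a_iw_ix_i^\dagger$ be the singular value decomposition of a matrix block-encoded in size $s$. If $p$ is a real odd polynomial of degree at most $r$ with $|p|\le1$ on $[-1,1]$, then $\sum_ip(a_i)w_ix_i^\dagger$ has a block-encoding of size $O(rs)$.
4. For $\tau\in(0,1]$ and $\zeta\in(0,1/2)$, there is a real odd polynomial $p$ of degree $O(\log(1/\zeta)/\tau)$ with $|p|\le1$ on $[-2,2]$ and $|p-1|\le\zeta$ on $[\tau,2]$.

### 2.2 Restrictions and Distinguishers

We take Clifford unitaries on $j$ qubits modulo phase, and fix a circuit of size $O(j^2)$ for each. Conjugation by a uniformly random Clifford sends any non-identity Pauli operator to a uniformly random non-identity Pauli operator, up to sign.

**Definition 2.3** (Restriction). Let $\chi$ be a $j$-qubit state, $C$ a Clifford, and $0\le t<j$. If $v=(\langle0^t|\otimes I)C\chi$ is nonzero, then $v/\|v\|$ is a *restriction* of $\chi$ of *weight* $\|v\|^2$.

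Outcomes other than $0^t$ can be absorbed into $C$. A restriction of a restriction is a restriction, and the weights multiply.

**Definition 2.4** (Distinguisher). A *$\delta$-distinguisher* for $\chi$ is a circuit with one output bit that accepts one copy of $\chi$ with probability at least $1-\delta$, and one copy of a Haar random state with probability at most $1/2$.

Unlike the distinguishers of [CLS24], these are non-uniform and tailored to one state. If $M$ is the acceptance operator on $j$ qubits, the conditions read $\langle\chi|M|\chi\rangle\ge1-\delta$ and $\operatorname{tr}M\le2^{j-1}$. Running the circuit, applying a phase of $-1$ on rejection, and uncomputing gives a block-encoding of $2M-I$.

### 2.3 State Synthesis Complexity Classes

We use the classes of [CLS24]. Their members are sequences $(\psi_x)_{x\in\{0,1\}^*}$, where $\psi_x$ has $\ell(|x|)$ qubits for a polynomial $\ell$.

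A pure sequence is in $\mathsf{pureStateBQE}_{\exp}$ if, for every polynomial $q$, a uniform quantum algorithm prepares $\psi_x$ to error $e^{-q(|x|)}$ in time $2^{O(|x|)}$, for all long enough $x$. Intermediate measurements are allowed. The class $\mathsf{pureStatePSPACE}_{\exp}$ is defined in the same way with polynomial space.

A sequence is in $\mathsf{stateBQP/poly}_\delta$ if polynomial-size circuits over $\{H,\mathrm{CNOT},T\}$, one for each long enough $x$, prepare it to error $\delta(|x|)$. By the Solovay–Kitaev theorem, our circuits can be converted to this gate set with polynomial overhead and exponentially small extra error.

## 3 Undoing a Random Restriction

Fix $1\le t<j$. For a Clifford $C$ on $j$ qubits, define
$$R_C=2^{t/2}(\langle0^t|\otimes I)\,C,\qquad B_C=R_C^\dagger R_C .$$
We start with a standard second-moment estimate.

**Lemma 3.1.** *For a uniformly random $C$, any vector $u$, and any matrix $K$ with $2^j$ columns,*
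$$\mathbb E\,\|K(B_C-I)u\|^2\le2^{t-j}\|K\|_F^2\|u\|^2 .$$
*In particular, $\mathbb E\,(\|R_Cu\|^2-\|u\|^2)^2\le2^{t-j}\|u\|^4$.*

*Proof.* We have $B_C-I=\sum_{a\ne0}P_a$, where $a\in\{0,1\}^t$ and $P_a=C^\dagger Z^aC$. Replacing $C$ by $X^bC$ preserves its distribution and multiplies $P_a$ by $(-1)^{a\cdot b}$. Averaging over $b\in\{0,1\}^t$ shows that the cross terms vanish in expectation.

Each $P_a$ is a uniformly random non-identity Pauli up to sign, and $\sum_PPuu^\dagger P=2^j\|u\|^2I$ when $P$ ranges over all Paulis. The expectation is therefore at most
$$\frac{2^t-1}{4^j-1}\,2^j\|K\|_F^2\|u\|^2\le2^{t-j}\|K\|_F^2\|u\|^2 .$$
For the last claim, take $K=u^\dagger$. ∎

**Definition 3.2** (Filter). A *$(\lambda,d)$-filter of size $s$* for a state $\chi$ is a Hermitian matrix $K$ that has a block-encoding of size $s$ and satisfies $\|K\chi-\chi\|\le\lambda$ and $\|K\|_F^2\le d$.

Note that $\|K\|\le1$, since $K$ is block-encoded.

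**Lemma 3.3** (Lifting). *Let $K$ be a $(\lambda,d)$-filter of size $s$ for a $j$-qubit state $\chi$, with $0<\lambda\le1/2$ and $d\ge1$. Except with probability $3\cdot2^{t-j}d/\lambda^2$, a uniformly random $C$ has both of the following properties, in which case we call it* good *for $K$.*

1. *$\|R_C\chi\|^2\ge1-\lambda$.*
2. *Writing $\chi_C=R_C\chi/\|R_C\chi\|$, some unitary circuit $W$ of size $O(2^{t/2}(s+j^2))$ satisfies*
$$\|W(\chi_C\otimes|0\rangle)-\chi\otimes|0\rangle\|\le12\lambda .$$

*Proof.* Consider the three events
$$\big|\|R_C\chi\|^2-1\big|\le\lambda,\qquad\|R_C(\chi-K\chi)\|\le2\lambda,\qquad\|K(B_C-I)K\chi\|\le\lambda .$$
By Lemma 3.1 and Markov's inequality, they fail with probabilities at most $2^{t-j}/\lambda^2$, $2^{t-j}$, and $2^{t-j}d/\lambda^2$. Assume that all three hold. The first gives property 1.

Put $A=KR_C^\dagger$, so that $A^\dagger\chi=R_CK\chi$ and $AA^\dagger=KB_CK$. The first two events bound the distance from $\chi_C$ to $A^\dagger\chi$. The third, together with $\|K^2\chi-\chi\|\le2\lambda$, bounds the distance from $AA^\dagger\chi$ to $\chi$. We obtain
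$$\|\chi_C-A^\dagger\chi\|\le3\lambda,\qquad\|(AA^\dagger-I)\chi\|\le3\lambda .\tag{1}$$

Let $r$ be the least odd integer with $r\ge2^{t/2}\pi/2$, and let $\gamma=\sin(\pi/2r)$. Then $r\ge3$, $\gamma\le1/2$, and $\gamma2^{t/2}\le1$. Hence
$$\gamma A=\gamma2^{t/2}\,KC^\dagger(|0^t\rangle\otimes I)$$
has a block-encoding of size $O(s+j^2)$. Let $W$ be the circuit obtained by applying Fact 2.2(3) to $\gamma A$ with $p(x)=\sin(r\arcsin x)$, which is a Chebyshev polynomial up to sign.

Write $A=\sum_ia_iw_ix_i^\dagger$. Extend the $w_i$ to an orthonormal basis, with $a_i=0$ for the added vectors, and expand $\chi=\sum_ic_iw_i$. For $0\le a\le1/\gamma$, define $\varphi(a)=r\arcsin(\gamma a)-\pi/2$, so that $p(\gamma a)=\cos\varphi(a)$. Since $W$ is unitary,
$$\|W(A^\dagger\chi\otimes|0\rangle)-\chi\otimes|0\rangle\|^2=\sum_i|c_i|^2\big(a_i^2+1-2a_i\cos\varphi(a_i)\big).\tag{2}$$

The function $\varphi$ is increasing and convex, and $\varphi(1)=0$. Its chords through the point $a=1$ therefore have slope at most
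$$\frac{\varphi(1/\gamma)}{1/\gamma-1}=\frac{\pi(r-1)\gamma}{2(1-\gamma)}\le\frac{\pi^2}2<5 .$$
Thus $|\varphi(a)|\le5|a-1|$, and
$$a^2+1-2a\cos\varphi(a)\le(a-1)^2+a\varphi(a)^2\le(1+25a)(a-1)^2\le9(a^2-1)^2 .$$
It follows that (2) is at most $9\|(AA^\dagger-I)\chi\|^2\le(9\lambda)^2$. Adding the first bound in (1) gives the total error $12\lambda$. ∎

## 4 Constructing Filters

### 4.1 Filters From Low-Fidelity Circuits

Postselection can produce very short vectors, or zero. To handle all vectors uniformly, we associate with any $v\in\mathbb C^{2^j}$ the $(j+1)$-qubit state
$$\widehat v=\frac{|0\rangle|0^j\rangle+|1\rangle\otimes v}{\sqrt{1+\|v\|^2}} .$$

**Lemma 4.1.** *Let $\|v\|^2\ge1/2$, $0<\varepsilon\le1$, $0<\lambda\le1/2$, and $k\ge16\ln(4/\varepsilon)/\lambda^2$. If $\mathrm{fid}_s(\widehat v^{\otimes k})\ge\varepsilon$, then $\chi=v/\|v\|$ has a $(\lambda,r^4)$-filter of size $O(rs)$. Here $r=O(k\log(2/\lambda)/\varepsilon)$ depends only on $k$, $\lambda$, and $\varepsilon$.*

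*Proof.* Let $\sigma$ be the output of the circuit, with marginals $\sigma_1,\dots,\sigma_k$. Define
$$\rho=\frac1k\sum_i(\langle1|\otimes I)\,\sigma_i\,(|1\rangle\otimes I).$$
This matrix is positive semidefinite with trace at most $1$. A circuit of size $O(s)$ outputs a uniformly random register of $\sigma$, and $\rho$ is a block of that output. So $\rho$ has a block-encoding of size $O(s)$.

Let $\tau=\varepsilon/(4k)$, let $\Pi$ project onto the eigenvalues of $\rho$ below $\tau$, and let $w=\|\Pi\chi\|^2$. We claim that $w\le3\lambda^2/16$.

Assume $w>0$. Put $u=\Pi\chi/\sqrt w$, let $Q$ project onto $|1\rangle\otimes u$, and let $E=(I-Q)^{\otimes k}$. A union bound over the registers gives
$$\operatorname{tr}((I-E)\sigma)\le k\langle u|\rho|u\rangle\le\varepsilon/4 .$$
On the other hand, $\langle\widehat v|Q|\widehat v\rangle=w\|v\|^2/(1+\|v\|^2)\ge w/3$, so $\|E\widehat v^{\otimes k}\|\le e^{-wk/6}$. Combining these,
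$$\sqrt\varepsilon\le\|\sigma^{1/2}\widehat v^{\otimes k}\|\le\|\sigma^{1/2}(I-E)\|+\|E\widehat v^{\otimes k}\|\le\frac{\sqrt\varepsilon}2+e^{-wk/6}.$$
Hence $w\le3\ln(4/\varepsilon)/k\le3\lambda^2/16$, as claimed.

Take $p$ from Fact 2.2(4) with this $\tau$ and with $\zeta=\lambda/2$. Let $r$ be its degree and let $K=p(\rho)$. Then
$$\|K\chi-\chi\|^2\le4w+\lambda^2/4\le\lambda^2 .$$
Markov's inequality for polynomials gives $|p'|\le r^2$ on $[-1,1]$. Since $p(0)=0$, we get $\|K\|_F^2\le r^4\operatorname{tr}\rho^2\le r^4$. The size bound follows from Fact 2.2(3). ∎

### 4.2 Filters From Distinguishers

A distinguisher may accept half of the whole space, so it is too weak to serve as a filter. Instead we average distinguishers for many restrictions. Each one is block diagonal in a different Clifford basis, which forces their average to have small Frobenius norm.

**Lemma 4.2.** *Let $\chi$ be a $j$-qubit state, $1\le m<j$, and $0<\delta\le1/2$. Suppose that every $(j-m)$-qubit restriction of $\chi$ of weight at least $\delta2^{-m}$ has a $\delta$-distinguisher of size $s$. Then $\chi$ has a $(\sqrt{6\delta},\,2^{j-m+1})$-filter of size $O(4^m(s+j^2))$.*

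*Proof.* For a Clifford $C$ and $z\in\{0,1\}^m$, consider the outcome $z$ of measuring the first $m$ qubits of $C\chi$. If it has probability below $\delta2^{-m}$, set $Y_{C,z}=0$. Otherwise, let $M$ be the acceptance operator of a distinguisher for the resulting restriction, let $\mu=\operatorname{tr}M/2^{j-m}\le1/2$, and set
$$Y_{C,z}=\frac{M-\mu I}{1-\mu}.$$
This matrix is traceless and is a convex combination of $2M-I$ and $I$. Its expectation in the restriction is at least $1-2\delta$.

Now define
$$Y_C=C^\dagger\Big(\sum_z|z\rangle\langle z|\otimes Y_{C,z}\Big)C .$$
This is a traceless Hermitian contraction with $\langle\chi|Y_C|\chi\rangle\ge(1-\delta)(1-2\delta)\ge1-3\delta$.

Expand $Y_C=\sum_{P\ne I}y_C(P)P$ in the Pauli basis, so that $\sum_Py_C(P)^2\le1$. The coefficient $y_C(P)$ vanishes unless $CPC^\dagger$ acts as $I$ or $Z$ on each of the first $m$ qubits. For fixed $P\ne I$ and random $C$, this happens with probability
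$$\frac{2^m4^{j-m}-1}{4^j-1}\le2^{-m}.$$
By Cauchy–Schwarz, $(\mathbb E\,y_C(P))^2\le2^{-m}\,\mathbb E\,y_C(P)^2$. Summing over $P$ gives $\|\mathbb E\,Y_C\|_F^2\le2^{j-m}$.

Let $K$ be the average of $2^m$ independent samples of $Y_C$. Then
$$\mathbb E\|K\|_F^2\le\|\mathbb E\,Y_C\|_F^2+2^{-m}\,\mathbb E\|Y_C\|_F^2\le2^{j-m+1}.$$
Fix samples meeting this bound. Since $\|K\|\le1$, we have $\|K\chi-\chi\|^2\le2-2\langle\chi|K|\chi\rangle\le6\delta$. Fact 2.2(1) gives the size bound. ∎

## 5 Strong Lower Bounds From Weak Ones

### 5.1 Amplifying to Negligible Fidelity

**Definition 5.1** (The encoding). Let $\psi$ be an $n$-qubit state and $0<\eta<1$. Set $\lambda=\eta/(12n)$ and $k=\lceil16(n+2)/\lambda^2\rceil$. A *seed* is a tuple $y=(C_n,\dots,C_2)$, where $C_j$ is a Clifford on $j$ qubits. Taking $t=1$ in the definition of $R_C$, let
$$v_n=\psi,\qquad v_{j-1}=R_{C_j}v_j,\qquad\Phi_y=\bigotimes_{j=1}^n\widehat{v_j}^{\,\otimes k}.$$

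The state $\Phi_y$ has $O(n^5/\eta^2)$ qubits. It does not depend on the parameters $s$ and $\varepsilon$ below.

**Theorem 5.2.** *For every $s\ge1$ and $0<\varepsilon\le1$, if a uniformly random seed satisfies*
$$\Pr_y\big[\mathrm{fid}_s(\Phi_y)\ge\varepsilon\big]\ge\varepsilon,$$
*then $\mathrm{size}_\eta(\psi)\le s\cdot\mathrm{poly}(n,1/\eta,1/\varepsilon)$.*

*Proof.* If $\varepsilon<2^{-n}$, prepare $\psi$ directly in size $O(2^n)$. Otherwise $\ln(4/\varepsilon)\le n+2$, so $k$ is large enough for Lemma 4.1. Take $r$ from that lemma and set
$$d=r^4,\qquad j_0=\Big\lceil\log_2\frac{12nd}{\varepsilon\lambda^2}\Big\rceil .$$
Then $2^{j_0}=\mathrm{poly}(n,1/\eta,1/\varepsilon)$, so we may assume $n>j_0$.

Call a seed *easy* if $\mathrm{fid}_s(\Phi_y)\ge\varepsilon$. The *level-$j$ prefix* $(C_n,\dots,C_{j+1})$ of a seed determines $v_j$. Call this prefix *live* if $\|v_j\|^2\ge1/2$ and it extends to at least one easy seed.

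For each live prefix, choose one easy extension. Discarding the other registers of its circuit shows that $\mathrm{fid}_s(\widehat{v_j}^{\otimes k})\ge\varepsilon$. Lemma 4.1 then gives a $(\lambda,d)$-filter of size $O(rs)$ for $\chi_j=v_j/\|v_j\|$. Fix this filter. It depends only on the prefix.

Now draw a fresh uniform seed. Say that it *fails at level $j>j_0$* if its level-$j$ prefix is live and $C_j$ is not good for that prefix's filter. Since $C_j$ is independent of the prefix, Lemma 3.3 bounds the probability of this event by
$$6\cdot2^{-j}d/\lambda^2\le\varepsilon/(2n).$$
The probability of failing at any level is at most $\varepsilon/2$. Hence some easy seed never fails. Fix such a seed.

All of its prefixes at levels $j\ge j_0$ are live, by downward induction on $j$. Indeed, each extends to this easy seed, and goodness at the higher levels gives $\|v_j\|^2\ge(1-\lambda)^{n-j}\ge1/2$. So for each $j>j_0$, Lemma 3.3 provides a unitary of size $O(rs+n^2)$ that maps $\chi_{j-1}\otimes|0\rangle$ to within $12\lambda$ of $\chi_j\otimes|0\rangle$.

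Prepare $\chi_{j_0}$ exactly, and apply these unitaries in increasing order of $j$, each with fresh ancillas. The result is within $12\lambda n=\eta$ of $\psi\otimes|0\rangle$. The total size is $O(2^{j_0}+n(rs+n^2))$. ∎

### 5.2 Distinguishing Implies Synthesis

**Theorem 5.3.** *Let $\psi$ be an $n$-qubit state and $0<\delta\le1/24$. Suppose that every restriction of $\psi$ of weight at least $\delta4^{-n}$ has a $\delta$-distinguisher of size $s$. Then for every integer $1\le t\le n$,*
$$\mathrm{size}_{30n\sqrt\delta/t}(\psi)=O\big(n\,2^{5t/2}\,\delta^{-2}(s+n^2)\big).$$

*Proof.* Let $\lambda=\sqrt{6\delta}\le1/2$ and $m=t+\lceil\log_2(2/\delta)\rceil$. Starting from $\psi$, we build a chain of restrictions in which each $j$-qubit member has weight at least $4^{j-n}$.

Suppose the current member $\chi$ has $j>m$ qubits. Its restrictions of weight at least $\delta2^{-m}$ are restrictions of $\psi$ of weight at least $\delta4^{-n}$. Lemma 4.2 therefore gives a $(\lambda,2^{j-m+1})$-filter for $\chi$. The failure probability in Lemma 3.3 is at most
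$$\frac{3\cdot2^{t-j}\cdot2^{j-m+1}}{6\delta}=\frac{2^{t-m}}\delta\le\frac12 .$$
Choose a good $C$ and make $\chi_C$ the next member. It has $j-t$ qubits, and its weight relative to $\chi$ is at least $2^{-t}(1-\lambda)\ge4^{-t}$, as required.

After at most $n/t$ steps we reach a state on at most $m$ qubits. Prepare it exactly and apply the lifting unitaries in reverse order. Each has size $O(2^{t/2}4^m(s+n^2))$ and contributes error at most $12\sqrt{6\delta}<30\sqrt\delta$. ∎

**Corollary 5.4.** *Fix $c,\eta\in(0,1)$ and let $\delta=(c\eta/300)^2$. For large enough $n$, every $n$-qubit state with $\mathrm{size}_\eta(\psi)\ge2^{cn}$ has a restriction of weight at least $\delta4^{-n}$ with no $\delta$-distinguisher of size $2^{cn/3}$.*

*Proof.* Otherwise, apply Theorem 5.3 with $t=\lfloor cn/5\rfloor\ge cn/10$. This gives error at most $\eta$ and size $O(n2^{5cn/6})<2^{cn}$. ∎

A measurement that separates a state from the maximally mixed state with bias at least $1-\delta$ is a $\delta$-distinguisher. These results therefore give lower bounds on strong complexity.

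### 5.3 Equivalence of the Separations

Let $\mathsf K$ be either $\mathsf{pureStateBQE}_{\exp}$ or $\mathsf{pureStatePSPACE}_{\exp}$. It remains to check that our constructions stay inside $\mathsf K$.

For $(\psi_x)\in\mathsf K$, we work with $\Psi_x=\psi_x\otimes\overline{\psi_x}$. This vector does not depend on the global phase of $\psi_x$. It also satisfies $\langle\Delta|\Psi_x\rangle=1$, where $\langle\Delta|=\sum_w\langle w,w|$.

A *stabilizer map* adds ancillas, applies a Clifford circuit, and applies $\langle0|$ to some of the qubits. For instance, $\langle\Delta|$ is a scalar multiple of a stabilizer map.

**Lemma 5.5.** *Let $(\psi_x)\in\mathsf K$. Suppose that from $(x,y)$, with $|y|=\mathrm{poly}(|x|)$, one can compute in polynomial time a list of linear maps $L_1,\dots,L_N$ such that:*

- *each $L_i$ is a linear combination of at most three stabilizer maps, whose coefficients have modulus at most $2^{\mathrm{poly}(|x|)}$ and can be computed to $b$ bits in time $\mathrm{poly}(|x|,b)$;*
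- *$\|L_i\Psi_x\|\ge2^{-\mathrm{poly}(|x|)}$.*

*Then the states $\bigotimes_iL_i\Psi_x/\|L_i\Psi_x\|$ form a sequence in $\mathsf K$, once $(x,y)$ is padded to a suitable polynomial length and malformed inputs are assigned $|0\rangle$.*

*Proof.* Conjugating every gate in an algorithm for $\psi_x$ gives an algorithm for $\overline{\psi_x}$, so $(\Psi_x)\in\mathsf K$. After scaling by $2^{-\mathrm{poly}(|x|)}$, each $L_i$ has a uniform polynomial-size block-encoding. Apply it to $\Psi_x$ and measure the ancillas. This produces the $i$th factor with probability at least $2^{-h}$, for a fixed polynomial $h=h(|x|)$.

To reach error $e^{-q}$, run $\lceil2^h(q+\ln2N)\rceil$ trials for each factor, reusing the workspace and keeping the first success. Some factor is missing with probability at most $e^{-q}/2$.

There are $2^{\mathrm{poly}(|x|)}$ trials in total. We can therefore synthesize $\Psi_x$ and compile the gates to a small enough inverse-exponential error that these errors sum to at most $e^{-q}/2$. The procedure uses polynomial space in one case and time $2^{h+O(|x|)}$ in the other. Padding the input to length at least $h+|x|$, which does not depend on $q$, completes the proof. ∎

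**Theorem 5.6** (Formal statement of Theorem 1.1). *The following are equivalent.*

1. *For some polynomial $q$, $\mathsf K\not\subset\mathsf{stateBQP/poly}_{1/q}$.*
2. *Some sequence in $\mathsf K$ lies outside $\mathsf{stateBQP/poly}_{1-1/q}$ for every polynomial $q$.*
3. *For some polynomial $q$, some sequence in $\mathsf K$ has no polynomial-size family of $(1/q)$-distinguishers that works on all long enough inputs.*

*Proof.* Clearly (2) implies (1).

*(3) implies (1).* Suppose a circuit outputs a state $\sigma$ within trace distance $\delta/2$ of $\psi$. Apply the block-encoding of $\sigma$ to the input, and accept if the ancillas are zero. The acceptance operator is $\sigma^2$. It has trace at most $1$, and $\langle\psi|\sigma^2|\psi\rangle\ge\langle\psi|\sigma|\psi\rangle^2\ge1-\delta$. So this is a $\delta$-distinguisher, and the failure of (1) implies the failure of (3).

For the remaining implications, take $(\psi_x)\in\mathsf K$ outside $\mathsf{stateBQP/poly}_{1/q_0}$. Put $\eta=1/(2q_0(|x|))$, and let $n$ be the number of qubits of $\Psi_x$. Then $\mathrm{size}_\eta(\Psi_x)$ is not bounded by any polynomial in $|x|$.

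*(1) implies (2).* Let $\Phi_{x,y}$ be the encoding of $\Psi_x$ from Definition 5.1. Its factor $\widehat{v_j}$ is the normalization of
$$\Big(|0\rangle|0^j\rangle\langle\Delta|+|1\rangle\otimes R_{C_{j+1}}\cdots R_{C_n}\Big)\Psi_x ,$$
a vector of norm at least $1$. By Lemma 5.5, the padded sequence $(\Phi_{x,y})$ is in $\mathsf K$.

Suppose it were in $\mathsf{stateBQP/poly}_{1-1/q}$ for some polynomial $q$. Then for all long enough $x$, every seed would satisfy $\mathrm{fid}_s(\Phi_{x,y})\ge\varepsilon$, with $s$ and $1/\varepsilon$ polynomial in $|x|$. Theorem 5.2 would make $\mathrm{size}_\eta(\Psi_x)$ polynomial, a contradiction.

*(1) implies (3).* Put $\delta=(\eta/(30n))^2$, and choose a polynomial $b$ with $2^{1-b}\le\delta^{3/2}2^{-n}/4$. Let $y$ specify a Clifford $C$, an integer $0\le t<n$, and a nonzero complex number $c$ whose real and imaginary parts are multiples of $2^{-b}$ in $[-2,2]$. With $v=(\langle0^t|\otimes I)C\Psi_x$, let $\Gamma_{x,y}$ be the normalization of
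$$v-\langle0|v\rangle\,|0\rangle+c\,\langle\Delta|\Psi_x\rangle\,|0\rangle .$$
This is $v$ with its first entry replaced by $c$, so its norm is at least $2^{-b}$. By Lemma 5.5, the padded sequence $(\Gamma_{x,y})$ is in $\mathsf K$.

Whenever $\|v\|^2\ge\delta4^{-n}$, some allowed $c$ is within $\delta\|v\|/4$ of $\langle0|v\rangle$. For this $c$, the state $\Gamma_{x,y}$ is within $\delta/2$ of $v/\|v\|$. A $(\delta/2)$-distinguisher for $\Gamma_{x,y}$ is then a $\delta$-distinguisher for that restriction.

Choose a polynomial $q$ with $1/q\le\delta/2$. If $(\Gamma_{x,y})$ had polynomial-size $(1/q)$-distinguishers, Theorem 5.3 with step size $1$ would make $\mathrm{size}_\eta(\Psi_x)$ polynomial, again a contradiction. ∎

## References

[AAS20] S. Aaronson, Y. Atia, L. Susskind. On the hardness of detecting macroscopic superpositions. arXiv:2009.07450.

[Aar16] S. Aaronson. The complexity of quantum states and transformations: from quantum money to black holes. arXiv:1607.05256.

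[ACH+18] S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS 2018.

[AGG+22] S. Arunachalam, A. B. Grilo, T. Gur, I. C. Oliveira, A. Sundaram. Quantum learning algorithms imply circuit lower bounds. arXiv:2012.01920.

[AMRR11] A. Ambainis, L. Magnin, M. Roetteler, J. Roland. Symmetry-assisted adversaries for quantum state generation. arXiv:1012.2112.

[AT03] D. Aharonov, A. Ta-Shma. Adiabatic quantum state generation and statistical zero knowledge. STOC 2003.

[BCH+21] F. G. S. L. Brandão, W. Chemissany, N. Hunter-Jones, R. Kueng, J. Preskill. Models of quantum complexity growth. arXiv:1912.04297.

[BQSY24] J. Bostanci, L. Qian, N. Spooner, H. Yuen. An efficient quantum parallel repetition theorem and applications. STOC 2024.

[CGZ22] E. Chattopadhyay, J. Goodman, D. Zuckerman. The space complexity of sampling. ITCS 2022.

[CLS24] N.-H. Chia, D. Liang, F. Song. Quantum state learning implies circuit lower bounds. arXiv:2405.10242.

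[DL24] H. Delavenne, F. Le Gall. Quantum state synthesis: relation with decision complexity classes and impossibility of synthesis error reduction. arXiv:2407.02907.

[GKM+25] D. Grier, D. M. Kane, J. Morris, A. Ostuni, K. Wu. Quantum advantage from sampling shallow circuits: beyond hardness of marginals. arXiv:2510.07808.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019; arXiv:1806.01838.

[INN+22] S. Irani, A. Natarajan, C. Nirkhe, S. Rao, H. Yuen. Quantum search-to-decision reductions and the state synthesis problem. CCC 2022.

[IW97] R. Impagliazzo, A. Wigderson. P = BPP if E requires exponential circuits. STOC 1997.

[JLS18] Z. Ji, Y.-K. Liu, F. Song. Pseudorandom quantum states. CRYPTO 2018.

[LMR14] S. Lloyd, M. Mohseni, P. Rebentrost. Quantum principal component analysis. Nature Physics, 2014.

[LP26] C. Li, N. Parham. Natural proofs for quantum state preparation lower bounds. arXiv:2610.06826.

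[LR13] T. Lee, J. Roland. A strong direct product theorem for quantum query complexity. arXiv:1104.4468.

[Nay99] A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS 1999.

[Ros24] G. Rosenthal. Efficient quantum state synthesis with one query. arXiv:2306.01723.

[RY22] G. Rosenthal, H. Yuen. Interactive proofs for synthesizing quantum states and unitaries. arXiv:2108.07192.

[SBM06] V. Shende, S. Bullock, I. Markov. Synthesis of quantum-logic circuits. IEEE Transactions on Computer-Aided Design, 2006.

[STV01] M. Sudan, L. Trevisan, S. Vadhan. Pseudorandom generators without the XOR lemma. JCSS, 2001.

[Yao82] A. C. Yao. Theory and applications of trapdoor functions. FOCS 1982.

## A Amplification Without a Long Seed

### A.1 A Barrier at Fidelity 1/2

**Definition A.1.** An *$(L,q,T,a)$-amplifier at fidelity $f$* consists of arbitrary maps $E_1,\dots,E_L$ from $n$-qubit pure states to $q$-qubit pure states, and $2^a$ oracle algorithms $D_\alpha$. Each $D_\alpha$ makes at most $T$ queries to unitaries $U_1,\dots,U_L$ and is otherwise unbounded. Queries may be controlled, inverted, and made in superposition over the index.

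We require the following for all $\psi$ and all unitaries $U_i$, of any width. If for every $i$ the first $q$ qubits of $U_i|0\rangle$ have fidelity at least $f$ with $E_i(\psi)$, then some $D_\alpha$ outputs a state within trace distance $0.49$ of $\psi$.

The advice $\alpha$ may depend on both $\psi$ and the oracles. The proof of Theorem 5.2 gives such an amplifier at any fidelity $1/\mathrm{poly}(n)$, with $q$, $T$, $a$, and $\log L$ all polynomial in $n$. Its advice lists the chosen seeds and a rounded description of $\chi_{j_0}$.

**Theorem A.2.** *For large enough $n$, every $(L,q,T,a)$-amplifier at fidelity $1/2$ satisfies*
$$L\,(a+1)\cdot\mathrm{poly}(n,q,T)\ge2^n .$$

*Proof.* We may assume $L\le2^n$. By Hoeffding's inequality for random sign vectors, there is a set $\mathcal F$ of real $n$-qubit states with $\log|\mathcal F|=\Omega(2^n)$ and pairwise overlaps of modulus at most $0.002$.

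*Step 1: symmetric oracles.* For $u\in\mathcal F$ and an integer $m$ chosen below, let
$$e_{u,i}=E_i(u)\otimes\overline{E_i(u)}\otimes u^{\otimes2m}\otimes|1\rangle .$$
These vectors are orthogonal to $|0\rangle$. For $u\ne v$, the overlap $z_i=\langle e_{u,i}|e_{v,i}\rangle$ lies in $[0,2^{-m}]$. Define
$$\Omega_i=\frac{e_{u,i}+e_{v,i}}{\sqrt{2+2z_i}},\qquad\xi_i=\frac{|0\rangle-\Omega_i}{\sqrt2},\qquad U_i=I-2\xi_i\xi_i^\dagger .$$
Then $U_i|0\rangle=\Omega_i$ has fidelity $(1+z_i)/2\ge1/2$ with both $e_{u,i}$ and $e_{v,i}$. So these oracles are valid for both $u$ and $v$, and they depend only on the unordered pair.

Let $g_\alpha(u,v)$ be the fidelity with $v$ of the output of $D_\alpha$ on these oracles. Correctness of the amplifier and the bound $\|uu^\dagger+vv^\dagger\|\le1.002$ give, for all $u\ne v$,
$$\max_\alpha g_\alpha(u,v)\ge0.51,\qquad g_\alpha(u,v)+g_\alpha(v,u)\le1.002\ \text{ for every }\alpha .\tag{3}$$

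*Step 2: simulation from copies.* Let
$$\omega_u=\bigotimes_{i=1}^L\Big(\frac{|0\rangle+e_{u,i}}{\sqrt2}\Big)^{\otimes N'}.$$
We claim that, for suitable $m$ and $N'$, each pair $(\alpha,v)$ determines a measurement that accepts $\omega_u$ with probability $g_\alpha(u,v)\pm0.002$ for all $u\ne v$.

First suppose we hold $N$ copies of each $\xi_i$. Following [JLS18], replace a query to $U_i=U_i^\dagger$ by $I-2\Pi_{\mathrm{sym}}$, where $\Pi_{\mathrm{sym}}$ projects the query register and those copies onto their symmetric subspace. This is exact on the input $\xi_i$. For $w\perp\xi_i$, we have $\|\Pi_{\mathrm{sym}}(w\otimes\xi_i^{\otimes N})\|=\|w\|/\sqrt{N+1}$. The total error is therefore at most $2T/\sqrt{N+1}$, which is at most $0.001$ for some $N=O(T^2)$.

To obtain the copies, consider the linear map that sends $|0\rangle$ to $|0\rangle-e_{v,i}/\sqrt2$ and each $w\perp|0\rangle$ to $-w/\sqrt2$. It does not depend on $u$, and its norm is less than $2$. It acts as
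$$\frac{|0\rangle+e_{u,i}}{\sqrt2}\ \longmapsto\ \frac{|0\rangle}{\sqrt2}-\frac{e_{u,i}+e_{v,i}}2 .$$
The image has norm at least $1$ and is within $z_i/2$ of $\xi_i$. So half of this map is a Kraus operator that succeeds with probability at least $1/4$ and yields a state within $2^{-m}$ of $\xi_i$.

By a Chernoff bound and a union bound over $i$, suitable $N'=O(N+n)$ and $m=O(n+\log N)$ provide all the required copies with total error at most $0.001$. Running the simulated decoder and projecting its output onto $v$ proves the claim. The state $\omega_u$ has $Q=L\cdot\mathrm{poly}(n,q,T)$ qubits.

*Step 3: every large set splits.* Write $A=2^a$, and let $G\subseteq\mathcal F$ with $|G|\ge16A$. By (3), some $\alpha$ has $g_\alpha(u,v)\ge0.51$ for at least $|G|^2/(2A)$ ordered pairs in $G$. Let $H$ be the set of $v\in G$ for which at least $|G|/(4A)$ choices of $u\in G$ satisfy this inequality. Counting pairs gives $|H|\ge|G|/(4A)$.

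Again by (3), each pair in $H$ has an ordering with $g_\alpha\le0.501$. So some $v\in H$ satisfies $g_\alpha(u,v)\le0.501$ for at least $(|H|-1)/2\ge|G|/(16A)$ choices of $u$.

The measurement for $(\alpha,v)$ thus separates two subsets of $G$, each of size at least $|G|/(16A)$. It accepts $\omega_u$ with probability at least $0.508$ on the first subset and at most $0.503$ on the second.

*Step 4: entropy.* We finish with Nayak's entropy argument [Nay99], in the tree form used in [ACH+18]. Splitting recursively from $\mathcal F$ gives a complete binary tree of depth $D=\lfloor\log_2|\mathcal F|/(a+4)\rfloor$. Label each leaf by $\omega_u$ for some $u$ in its set. Label each internal node by the equal mixture of its children's labels.

By Step 3, siblings $\rho_0,\rho_1$ have trace distance at least $0.005$. If $\rho$ is their parent, Pinsker's inequality gives
$$S(\rho)-\tfrac12S(\rho_0)-\tfrac12S(\rho_1)=\tfrac12S(\rho_0\|\rho)+\tfrac12S(\rho_1\|\rho)\ge c$$
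for an absolute constant $c>0$. The root therefore has entropy at least $cD$. It is a state on $Q$ qubits, so $Q\ge cD$, and the theorem follows. ∎

### A.2 Tensor Powers Suffice Above Fidelity 1/2

**Proposition A.3.** *Let $0<\beta\le1/2$, $0<\eta<1$, and $m\ge32/(\beta^2\eta^4)$. Given a circuit of size $s$ whose output has fidelity at least $1/2+\beta$ with $\psi^{\otimes2m}$, one can prepare $\psi$ to error $\eta$ in size $s\cdot\mathrm{poly}(1/\beta,1/\eta)$, using the circuit as a black box.*

*Proof.* For each $i\le m$, independently swap registers $i$ and $m+i$ with probability $1/2$. Let $\sigma$ be the resulting state and $\rho$ its marginal on the first half. Let $W$ and $W'$ be the observables for the fraction of registers orthogonal to $\psi$ in the first and second half.

The random swaps cancel the cross terms in $\operatorname{tr}(\sigma(W-W')^2)$, so this quantity is at most $1/m$. The commutator $[W,\rho]$ is the partial trace of $[W-W',\sigma]$. Cauchy–Schwarz therefore gives $\|[W,\rho]\|\le2/\sqrt m$.

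Since $\rho$ has fidelity at least $1/2+\beta$ with $\psi^{\otimes m}$, its top eigenvalue $\nu$ is at least $1/2+\beta$, and all others are at most $1-\nu$. Let $u$ be the top eigenvector and let $x=|\langle u|\psi^{\otimes m}\rangle|^2$. Then $\nu x+(1-\nu)(1-x)>1/2$, so $x>1/2$.

Put $\mu=\langle u|W|u\rangle$. We have $[W,\rho]u=(\nu-\rho)(W-\mu)u$, and $(W-\mu)u$ is orthogonal to $u$. Since $\nu-\rho\ge2\beta$ on that orthogonal complement,
$$\|(W-\mu)u\|\le\frac1{\beta\sqrt m}.$$
Take the inner product with $\psi^{\otimes m}$, which $W$ annihilates. This gives $\mu\le\sqrt2/(\beta\sqrt m)\le\eta^2/4$. A uniformly random register of $u$ has fidelity $1-\mu$ with $\psi$, so it is within trace distance $\eta/2$ of $\psi$.

It remains to prepare $u$. Take $p$ from Fact 2.2(4) with $\tau=\beta$ and with $\zeta$ a small constant multiple of $\eta$. The odd polynomial
$$P(x)=\tfrac12\big(p(x-\tfrac12)+p(x+\tfrac12)\big)$$
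is bounded by $1$ on $[-1,1]$. It is within $\zeta$ of $1$ at $\nu$, and within $\zeta$ of $0$ at every other eigenvalue of $\rho$. Applying the block-encoding of $P(\rho)$ to a copy of $\rho$ therefore succeeds with constant probability and leaves a state within $O(\zeta)$ of $u$. Repeating $O(\log(2/\eta))$ times prepares $u$ to error $\eta/2$. ∎
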